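# Minimax One-bit Compressed Sensing With Manifold Data: A Geometric Mean Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the worst-case number of memoryless one-bit measurements needed to recover signals from a union of $d$-dimensional manifolds, when the matrix, thresholds, noise distributions and decoder may all be tailored to the signal set. Suppose that the set lies in the unit ball, has doubling dimension $O(d)$ below a small constant scale, and has unit secants of squared Gaussian complexity at most $n\ge d$. For an accuracy $\delta\ge e^{-n}$ below that scale, the best noiseless system needs order $n/\delta$ measurements. With independent pre-quantization noise that is unknown to the decoder, and a constant success probability for each signal, the optimal order drops to $n+\sqrt{dn}/\delta$. Both orders are attained by a scheme that tolerates a fraction of order $\delta$ of adversarial bit flips. The lower bounds rest on a volumetric plank theorem for monotone ridge functions.**

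## I. Introduction

Let $\mathcal M\subset\mathcal B(0,R)\subset\mathbb R^D$ be a finite union of $d$-dimensional $C^1$-manifolds. A signal $x\in\mathcal M$ is to be recovered with accuracy $\delta$ from

$$y=\operatorname{sign}(Ax+\nu+\tau),\tag{1}$$

where $A\in\mathbb R^{m\times D}$, $\tau$ holds the thresholds and $\nu$ is noise. Dirksen, Iwen, Krause-Solberg and Maly [1], building on [2], set out to do this with as few measurements as possible. They gave robust algorithms for subgaussian $A$ and random $\tau$. Here we find the smallest $m$ that *any* system of the form (1) with independent noise entries can achieve, in the worst case over a natural class of manifolds.

The class has two further parameters: a scale $\rho$ below which $\mathcal M$ looks $d$-dimensional, and a bound $n\in[d,D]$ on the squared Gaussian complexity of its unit secants. We fix $A$ and $\tau$, and require each signal to be recovered with probability at least $1-1/e$ over $\nu$. For $Re^{-n}\le\delta\le\rho\le c_0R$, the optimal number of measurements is

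$$m\simeq\frac{Rn}{\rho}+\frac R\delta\cdot\begin{cases}n&\text{if }\nu=0,\\ \sqrt{dn}&\text{if }\nu\text{ is hidden from the decoder},\\ d&\text{if }\nu\text{ is revealed to the decoder}.\end{cases}\tag{2}$$

In the last two cases the distribution of $\nu$ is part of the design. For hidden noise we also find the optimal dependence on the failure probability.

Thus noise that the decoder never sees can outperform every noiseless design by an unbounded factor. For example, take $n=D$, which admits all manifolds with reach of order $R$. Without noise, some one-dimensional manifolds of this kind require order $RD/\delta$ measurements, as many as the entire ball. With noise, order $D+R\sqrt D/\delta$ suffices for all of them.

For random hyperplanes, order $R\delta^{-1}$ times the metric entropy of a manifold is known to suffice, up to logarithmic factors [3], [4], [5]. The earlier lower bounds for arbitrary designs that we know of count sign patterns [6], [7], [8]. For $\rho\simeq R$ this method gives only the sum $n+Rd/\delta$. The corresponding gap between sum and product for generative models is discussed in [8]. The lower bounds of [9], [10] concern random ensembles.

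Noise is known to help an array of identical comparators [11], but in (2) it helps even after all thresholds and directions have been optimized. The three cases resemble the deterministic, private-coin and public-coin complexities of equality testing with simultaneous messages [12], [13].

The main work lies in the lower bound for hidden noise. Its geometric core, Theorem III.5, follows the extremal method of Bang [14], as developed by Ball [15] and Nazarov [16], and uses a contact set of Alexandrov–Bakelman–Pucci type [17]. Sharp bounds on the volume covered by ordinary planks appear in [18]. Our decoder combines Scheffé tests [19] with a coarse-to-fine search as in [20].

## II. Preliminaries

Balls $\mathcal B(z,r)$ are closed and Euclidean, $\operatorname{sign}(0)=1$, and $d_H$ is the Hamming distance. We write $g$ for a standard Gaussian variable, $\mathbf g$ for a standard Gaussian vector, and $\gamma(S)=\mathbb E\sup_{v\in S}|\langle\mathbf g,v\rangle|$. The constants $c,C$ may change from line to line. They are absolute, as are the constants in $\lesssim$ and $\simeq$. For laws on a finite set, $\mathrm{KL}$ is the relative entropy and $\operatorname{aff}(P,P')=\sum_y\sqrt{P(y)P'(y)}$.

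**Definition II.1.** *Fix integers $1\le d\le n\le D$ and $0<\rho\le R$. The class $\mathfrak M$ consists of the compact sets $\mathcal M\subset\mathcal B(0,R)$ that are finite unions of $d$-dimensional $C^1$-manifolds, possibly with boundary, and satisfy the following.*

(M1) ***Local dimension:*** *For $x\in\mathcal M$ and $r\le\rho$, the set $\mathcal M\cap\mathcal B(x,r)$ can be covered by $9^d$ balls of radius $r/2$ centered in $\mathcal M$.*

(M2) ***Secant complexity:*** *The set $\operatorname{Sec}(\mathcal M)=\{(x-z)/\|x-z\|_2: x,z\in\mathcal M,\ x\ne z\}$ satisfies $\gamma^2(\operatorname{Sec}(\mathcal M))\le n$.*

**Remark II.2.** A manifold of reach at least $4\rho$ satisfies (M1). Indeed, by [21, Theorem 4.18], $\mathcal M\cap\mathcal B(x,r)$ lies within $r/8$ of the tangent space at $x$. An $r/2$-separated subset therefore projects to an $r/4$-separated subset of a $d$-dimensional ball of radius $r$, and has at most $9^d$ points.

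Property (M2) always holds with $n=D$. For a smooth closed manifold with reach $\rho_0$ it holds with $n\lesssim d+\log V$, where $V$ is its volume divided by that of a $d$-dimensional ball of radius $\rho_0$ [22].

**Definition II.3.** *A* scheme *consists of deterministic $A$ and $\tau$, a random vector $\nu$ with independent, arbitrarily distributed entries, and a decoder $\Delta$. All of these may depend on $\mathcal M$, but not on $x$. The scheme* $(\delta,u)$-recovers *$\mathcal M$ if*

$$\sup_{x\in\mathcal M}\mathbb P_\nu\big(\|\Delta(y)-x\|_2>\delta\big)\le e^{-u}.$$

*Let $m_{\rm noise}$ be the least $m$ such that every $\mathcal M\in\mathfrak M$ is $(\delta,u)$-recovered by some scheme with at most $m$ measurements. Define $m_{\rm det}$ likewise with $\nu=0$, and $m_{\rm dith}$ with decoders that receive both $y$ and $\nu$.*

Clearly $m_{\rm dith}\le m_{\rm noise}\le m_{\rm det}$. If one draw of $(A,\nu,\tau)$ works for all signals at once, as in [1], then absorbing $\nu$ into $\tau$ gives a noiseless scheme. Such guarantees are therefore subject to our lower bound on $m_{\rm det}$.

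The following standard facts will be used. See [23] and [24, Lemma 2.1] for (a), [23] for (b)–(d), [25] for (e), [26] for (f), and [27] for (g).

**Lemma II.4.**

(a) *Let $S\subset\mathbb S^{D-1}$, and let $G\in\mathbb R^{k\times D}$ be standard Gaussian with $k\ge C(\gamma^2(S)+t)$. With probability at least $1-2e^{-t}$, all $v\in S$ satisfy $\|Gv\|_2\le2\sqrt k$ and $\|Gv\|_1\ge3k/4$.*

(b) *If $16d\le n$, the singular values of a standard Gaussian $n\times d$ matrix lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/32}$.*

(c) *(Sudakov) An $\varepsilon$-separated set $S$ satisfies $\log|S|\lesssim\gamma^2(S)/\varepsilon^2$.*

(d) *(Sauer–Shelah) Half-spaces cut out at most $(N+1)^{n+1}$ subsets from $N$ points of $\mathbb R^n$. For $A\in\mathbb R^{m\times k}$, the map $x\mapsto\operatorname{sign}(Ax+\tau)$ takes at most $(e(m+k)/k)^k$ values.*

(e) *($\varepsilon$-nets) Suppose that a semialgebraic family of sets cuts out at most $K$ subsets from any $2N$ points, and that $\varepsilon N\ge8$. With probability at least $1-2K2^{-\varepsilon N/2}$, an i.i.d. sample of size $N$ meets every member of the family that has probability at least $\varepsilon$.*

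(f) *(Šidák, integrated over level sets) If $(Z_i)$ is a centered Gaussian vector and the $\phi_i\ge0$ are nonincreasing, then $\mathbb E\prod_i\phi_i(|Z_i|)\ge\prod_i\mathbb E\phi_i(|Z_i|)$.*

(g) *(Fano) For laws $(P_v)_{v\in\mathcal V}$, any law $\bar P$ and any estimator $\hat v$,*

$$\max_vP_v(\hat v\ne v)\ge1-\frac{|\mathcal V|^{-1}\sum_v\mathrm{KL}(P_v\|\bar P)+\log2}{\log|\mathcal V|}.$$

## III. Main Results

**Theorem III.1.** *There is an absolute constant $c_0>0$ such that, for $1\le d\le n\le D$, $u\ge1$ and $Re^{-n}\le\delta\le\rho\le c_0R$,*

$$m_{\rm det}\simeq\frac{Rn}{\delta},\qquad m_{\rm noise}\simeq\frac{Rn}{\rho}+\frac R\delta\sqrt{n\min\{d+u,n\}}.$$

*If moreover $u\le d$, then $m_{\rm dith}\simeq Rn/\rho+Rd/\delta$.*

We first construct a robust scheme, then prove the plank theorem, and then use it to build a manifold that is hard for all schemes. The proof of Theorem III.1 is assembled at the end.

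### A. A robust scheme

Fix a noise level $\sigma\ge0$, put $\lambda=150(R+\sigma)$, and choose a spacing $0<s\le\lambda$. Let $G$ be a standard Gaussian matrix with rows $g_1,\dots,g_k$, where $k=\lceil Cn\rceil$. With $L=\lceil\lambda/s\rceil$ and i.i.d. $\nu_{i,l}\sim N(0,\sigma^2)$, we measure

$$y_{i,l}=\operatorname{sign}(\langle g_i,x\rangle+\nu_{i,l}+ls),\qquad 1\le i\le k,\quad |l|\le L.\tag{3}$$

Thus $2k\lambda/s\le m\le5k\lambda/s$. Let $p(x)\in[0,1]^m$ have entries $\mathbb P_\nu(y_{i,l}=1)$.

The idea is as follows. For $\sigma=s$, each row is measured with a random error of size $s$. Locally only $d$ directions matter, so these errors average to $s\sqrt{d/n}$. For $\sigma=0$ the rounding errors are deterministic, and the worst signal can align them with a tangent direction.

**Lemma III.2.** *Let $\mathcal M\subset\mathcal B(0,R)$ satisfy (M2). Put $s_0=s$ if $s>\sigma$, and $s_0=0$ otherwise. With probability at least $1-2e^{-n}$ over $G$, all $x,z\in\mathcal M$ satisfy*

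$$\tfrac1{10}\|x-z\|_2-s_0\le\frac sk\|p(x)-p(z)\|_1\le4\|x-z\|_2+s_0,\tag{4}$$

$$\sum_{i,l}p_{i,l}(x)(1-p_{i,l}(x))\le k(1+\sigma/s).\tag{5}$$

*Proof:* Let $F(t)=\mathbb P(t+\sigma g\ge0)$ and $\psi(t)=\sum_{|l|\le L}F(t+ls)$. By monotonicity,

$$\|p(x)-p(z)\|_1=\sum_i|\psi(\langle g_i,x\rangle)-\psi(\langle g_i,z\rangle)|.$$

A unimodal $f\ge0$ satisfies $\sum_lf(t+ls)\le\sup f+s^{-1}\int f$. Taking $f=F(1-F)$, whose integral is $\sigma/\sqrt\pi$, gives (5).

We claim that for $t'<t$,

$$\tfrac15(t-t')-s_0\le s(\psi(t)-\psi(t'))\le2(t-t')+s_0,\tag{6}$$

where the lower bound requires $|t|,|t'|\le\lambda/2$.

Suppose first that $s>\sigma$. The difference $\psi(t)-\psi(t')$ is the expected number of grid points $ls$ in $[-t-\sigma g,-t'-\sigma g)$. This number is at most $(t-t')/s+1$. It is at least $(t-t')/s-1$ on the event $|\sigma g|\le\lambda/2$, which has probability at least $1/2$.

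If $s\le\sigma$, the bound for unimodal functions gives $\psi'\le2/s$. For $|t|\le\lambda/2$, at least $\sigma/s$ indices satisfy $|t+ls|\le\sigma$, and each contributes at least $1/(5\sigma)$ to $\psi'(t)$. This proves (6).

Apply Lemma II.4(a) to $\operatorname{Sec}(\mathcal M)$ together with a unit vector parallel to one fixed point of $\mathcal M$. Then $\|Gx\|_2\le6R\sqrt k$ on $\mathcal M$. Given $x,z$, at most $k/64$ indices therefore have $|\langle g_i,x\rangle|>\lambda/2$ or $|\langle g_i,z\rangle|>\lambda/2$. By Cauchy–Schwarz these contribute at most $k\|x-z\|_2/4$ to $\|G(x-z)\|_1$, so the others contribute at least $k\|x-z\|_2/2$. Also $\|G(x-z)\|_1\le2k\|x-z\|_2$. Summing (6) gives (4). ■

The decoder uses multi-resolution centers, as in [1], but needs no affine pieces. Put $r_j=2^{-j}R$ and let $J$ be minimal with $2r_J\le\delta$. Let $\mathcal C_j$ be a maximal $r_j/200$-separated subset of $\mathcal M$. Given possibly corrupted bits $y_c$, define

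$$T(z,z')=\Big\langle w,\ \frac{y_c+\mathbf 1}{2}-\frac{p(z)+p(z')}{2}\Big\rangle,$$

where $w\in\{-1,0,1\}^m$ is the sign pattern of $p(z)-p(z')$, with zeros kept. Then $T(z',z)=-T(z,z')$.

**Algorithm 1: Coarse-to-fine elimination**

**Input:** The centers $\mathcal C_j$, their vectors $p(z)$, and $y_c$.

I. Choose any $\hat x_0\in\mathcal M$.

II. For $j=1,\dots,J$, set $S=\mathcal C_j\cap\mathcal B(\hat x_{j-1},5r_j)$. While $S$ contains $z,z'$ with $\|z-z'\|_2>r_j$, delete $z'$ if $T(z,z')>0$ and delete $z$ otherwise. Let $\hat x_j$ be any remaining point.

III. Output $\hat x_J$.

**Theorem III.3.** *Let $\mathcal M\subset\mathcal B(0,R)$ be any compact set satisfying (M1) and (M2), and fix $G$ satisfying (4). Let $u\ge1$, $0<\delta\le\rho$, $s\le\max\{\sigma,\delta/2000\}$ and $\beta\le\delta/(2000\lambda)$. Suppose that, for a large absolute constant $C_1$,*

$$m\ge C_1\lambda\Big(\frac{(\sigma+\delta)(d+u)}{\delta^2}+\frac{(\sigma+\rho)n}{\rho^2}\Big).\tag{7}$$

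*Then for each $x\in\mathcal M$, with probability at least $1-e^{-u}$ over $\nu$, Algorithm 1 achieves $\|\hat x_J-x\|_2\le\delta$ for all $y_c$ with $d_H(y_c,y)\le\beta m$. If $\sigma=0$, the conclusion always holds and (7) is not needed.*

*Proof:* Let $z_j\in\mathcal C_j$ be closest to $x$, and put

$$S_j=\{z\in\mathcal C_j:\|z-x\|_2\le9r_j,\ \|z-z_j\|_2>r_j\}.$$

These objects do not depend on $\nu$. Suppose that $T(z_j,z)>0$ for all $j$ and all $z\in S_j$. We show by induction that $\|\hat x_j-x\|_2\le2r_j$, which is clear for $j=0$. If it holds for $j-1$, then $S$ initially contains $z_j$ and lies in $\mathcal B(x,9r_j)$. Hence $z_j$ is never deleted, and every survivor is within $r_j$ of it. This completes the induction.

For $z\in S_j$, put $Z=\langle w,(y+\mathbf 1)/2-p(x)\rangle$. By (4) and $\delta<4r_j$,

$$\begin{aligned}T(z_j,z)&\ge\tfrac12\|p(z_j)-p(z)\|_1-\|p(x)-p(z_j)\|_1-\beta m+Z\\&\ge\frac ks\Big(\frac{r_j}{20}-\frac{r_j}{50}-\frac32s_0-5\beta\lambda\Big)+Z>\frac{kr_j}{100s}+Z.\end{aligned}$$

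If $\sigma=0$, then $Z=0$ and we are done. Otherwise $Z$ is a sum of independent centered variables bounded by $1$, and its variance is bounded by (5). Since $s\le\sigma+r_j$, Bernstein's inequality gives

$$\mathbb P\Big(Z\le-\frac{kr_j}{100s}\Big)\le e^{-E_j},\qquad E_j=\frac{cm\,r_j^2}{\lambda(\sigma+r_j)}.$$

If $9r_j\le\rho$, then twelve applications of (M1) give $|S_j|\le9^{12d}$. In all cases $\gamma(S_j-x)\le9r_j\sqrt n$, so $|S_j|\le e^{Cn}$ by Lemma II.4(c). Thus (7) ensures $E_j\ge2\log|S_j|$ for every $j$, and $E_J\ge2u+2$. As $E_{j-1}\ge2E_j$, the failure probability is at most $\sum_je^{-E_j/2}\le e^{-u}$. ■

**Remark III.4.** Once the vectors $p(z)$ and the neighbor lists are tabulated, level $j$ takes time $O(m|S|)$. Here $|S|\le e^{Cd}$ as soon as $9r_j\le\rho$. Only the coarse levels, whose centers do not depend on $\delta$, can require a longer search.

### B. A volumetric plank theorem

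Each bit in (1) has a success probability that is a monotone function of one linear form. We show that any $m$ such functions are jointly insensitive on a set of large volume.

**Theorem III.5.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be unit vectors, and let $f_i:\mathbb R\to[-1,1]$ be nondecreasing. For $x\in\mathbb R^n$ and $t\ge0$, write*

$$\omega_i(t)=f_i(\langle a_i,x\rangle+t)-f_i(\langle a_i,x\rangle-t).$$

*There is a compact set $\Gamma\subset\mathcal B(0,2)$ with $\operatorname{vol}\Gamma\ge\operatorname{vol}\mathcal B(0,1)$ such that, for all $x\in\Gamma$ and $\eta>0$,*

$$\sum_i\mathbb E\,\omega_i(\eta|g|)^2\le128\,m^2\eta^2,\tag{8}$$

$$\prod_i\mathbb E\big(1-\omega_i(\eta|g|)^2\big)_+\ge e^{-Cm^2\eta^2}.\tag{9}$$

*Proof:* Let $A$ have rows $a_i$, and put

$$Q=\big(mA^TA+\tfrac{m^2}{n}\mathrm{Id}\big)^{1/2},\qquad\|h\|_Q^2=\langle Qh,h\rangle.$$

Then $\operatorname{tr}Q^2=2m^2$ and $\|Q^{-1}A^T\|\le m^{-1/2}$. The function $\Phi(x)=\sum_i\int_0^{\langle a_i,x\rangle}f_i(t)\,dt$ is convex and Lipschitz. Its subgradient $v(x)=\sum_if_i(\langle a_i,x\rangle)a_i$ satisfies $\|Q^{-1}v(x)\|_2\le1$.

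*Step 1: the set $\Gamma$.* For each $b\in\mathcal B(0,1)$, the function $\Phi(\cdot)-\frac12\|\cdot-b\|_Q^2$ attains its maximum on $\mathbb R^n$. Let $\Gamma$ be the set of all these maximizers. If $x$ is a maximizer for $b$, then for every $h$,

$$\langle v(x),h\rangle\le\Phi(x+h)-\Phi(x)\le\langle Q(x-b),h\rangle+\tfrac12\|h\|_Q^2.$$

Letting $h\to0$ in all directions gives $v(x)=Q(x-b)$. Hence $\Gamma\subset\mathcal B(0,2)$, and $\Gamma$ is closed by continuity. The map $b(x)=x-Q^{-1}v(x)$ sends $\Gamma$ onto $\mathcal B(0,1)$, and

$$\Phi(x+h)\le\Phi(x)+\langle v(x),h\rangle+\tfrac12\|h\|_Q^2\qquad(x\in\Gamma,\ h\in\mathbb R^n).\tag{10}$$

Take $x,x'\in\Gamma$ and $h=Q^{-1}(v(x)-v(x'))$. Bound $\Phi(x'+h)$ from below using the subgradient at $x$, and from above using (10) at $x'$. This yields

$$\tfrac12\|h\|_Q^2\le\Phi(x')-\Phi(x)-\langle v(x),x'-x\rangle.$$

Adding the same inequality with $x$ and $x'$ interchanged gives $\|h\|_Q^2\le\langle Qh,x-x'\rangle$. Therefore

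$$\|b(x)-b(x')\|_Q=\|x-x'-h\|_Q\le\|x-x'\|_Q.$$

A map that is $1$-Lipschitz for a Euclidean norm does not increase volume, so $\operatorname{vol}\Gamma\ge\operatorname{vol}\mathcal B(0,1)$.

*Step 2: proof of (8).* Fix $x\in\Gamma$. We have

$$\Phi(x+2h)+\Phi(x-2h)-2\Phi(x)=\sum_i\int_0^{2|\langle a_i,h\rangle|}\omega_i(t)\,dt.$$

Each $\omega_i$ is nonnegative and nondecreasing, so (10) implies

$$\sum_i|\langle a_i,h\rangle|\,\omega_i(|\langle a_i,h\rangle|)\le4\|h\|_Q^2.\tag{11}$$

Put $q_i=1/\langle Q^{-1}a_i,a_i\rangle$. Choosing $h=tq_iQ^{-1}a_i$ and keeping only the $i$-th term gives

$$\omega_i(t)\le4q_it.\tag{12}$$

For $q>0$, let $\Pi_q$ be the spectral projection of $Q$ onto the eigenvalues that are at least $q/2$. Since $Q^{-1}\succeq\frac2q(\mathrm{Id}-\Pi_q)$, the inequality $q_i>q$ implies $\|\Pi_qa_i\|_2^2\ge1/2$. Taking $h=\sqrt2\,\eta\,\Pi_q\mathbf g$ in (11) and averaging gives

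$$\sum_{i:\,q_i>q}\eta\,\mathbb E\big[|g|\,\omega_i(\eta|g|)\big]\le8\eta^2\operatorname{tr}(Q\Pi_q).$$

Integrate over $q>0$, using $\int_0^\infty\operatorname{tr}(Q\Pi_q)\,dq=2\operatorname{tr}Q^2=4m^2$. We obtain

$$\sum_i\alpha_i\le128\,m^2\eta^2,\qquad\alpha_i:=4q_i\eta\,\mathbb E\big[|g|\,\omega_i(\eta|g|)\big].\tag{13}$$

By (12), $\mathbb E\,\omega_i(\eta|g|)^2\le\alpha_i$, and (8) follows.

*Step 3: proof of (9).* Put $\xi_i=\mathbb E\min\{\omega_i(\eta|g|)^2,1\}\le\alpha_i$. By (13) it suffices to show that $1-\xi_i\ge e^{-C\alpha_i}$. This is clear if $\xi_i\le1/2$. Otherwise $\alpha_i>1/2$. Since nondecreasing functions of $|g|$ are positively correlated,

$$\mathbb E\big[|g|\,\omega_i(\eta|g|)\big]\ge\mathbb E|g|\cdot\mathbb E\,\omega_i(\eta|g|)\ge\sqrt{2/\pi}\,\xi_i>1/4.$$

Thus $q_i\eta\le\alpha_i$, and (12) gives $\omega_i(\eta|g|)\le4\alpha_i|g|$. Consequently

$$1-\xi_i\ge\tfrac34\,\mathbb P\big(|g|\le1/(8\alpha_i)\big)\ge c/\alpha_i\ge e^{-C\alpha_i}.\qquad■$$

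By a *channel* we mean a family $(P_x)_{x\in\mathbb R^n}$ of product laws on $\{-1,1\}^m$ with $P_x(y_i=1)=F_i(\langle a_i,x\rangle)$, where the $a_i$ are unit vectors and the $F_i:\mathbb R\to[0,1]$ are nondecreasing. Every scheme, restricted to $\mathbb R^n\subset\mathbb R^D$, defines a channel.

**Lemma III.6.** *There is an absolute constant $C_2$ with the following property. Given a channel, let $\Gamma$ be the set from Theorem III.5 for $f_i=\arcsin\sqrt{F_i}-\pi/4$. For all $x\in\Gamma$ and $\eta>0$,*

$$\mathbb E\operatorname{aff}(P_x,P_{x+\eta\mathbf g})\ge e^{-C_2m^2\eta^2},\tag{14}$$

*and there is a law $\bar P$ such that*

$$\mathbb E\,\mathrm{KL}(P_{x+\theta\eta\mathbf g}\|\bar P)\le C_2m^2\eta^2\qquad\text{for all }0\le\theta\le1.\tag{15}$$

*Proof:* Fix $i$, and let $\mu_t$ be the law of a bit with success probability $F_i(\langle a_i,x\rangle+t)$. Let $\operatorname{hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. For $\phi,\phi'\in[0,\pi/2]$, bits with success probabilities $\sin^2\phi$ and $\sin^2\phi'$ have affinity $\cos(\phi-\phi')$. Hence

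$$\operatorname{aff}(\mu_0,\mu_t)\ge(1-\omega_i(|t|)^2)_+,\qquad\operatorname{hel}(\mu_0,\mu_t)\le\omega_i(|t|).$$

Affinity is multiplicative over products, so Lemma II.4(f) and (9) give (14).

For (15), put $\bar\mu=\mathbb E\mu_{2\eta g}$ and $\Omega_i=\mathbb E\,\omega_i(2\eta|g|)^2$. By convexity, $\operatorname{hel}^2(\mu_0,\bar\mu)\le\Omega_i$. For either value of $y$, the function $t\mapsto\mu_t(y)$ is monotone, so

$$\bar\mu(y)\ge\mathbb P(2\eta g\ge|t|)\,\mu_t(y)\ge ce^{-t^2/(4\eta^2)}\mu_t(y).$$

Bounding relative entropy by the $\chi^2$-divergence, and summing over the support of $\bar\mu$, we get

$$\begin{aligned}\mathrm{KL}(\mu_t\|\bar\mu)&\le\sum_y\Big(\sqrt{\mu_t(y)}-\sqrt{\bar\mu(y)}\Big)^2\Big(1+\sqrt{\mu_t(y)/\bar\mu(y)}\Big)^2\\&\le Ce^{t^2/(4\eta^2)}\big(\omega_i(|t|)^2+\Omega_i\big).\end{aligned}$$

The last expression is nondecreasing in $|t|$, so its mean for $t=\theta\eta g$ is largest when $\theta=1$. The identity $\mathbb E\,e^{g^2/4}\phi(|g|)=\sqrt2\,\mathbb E\,\phi(\sqrt2|g|)$ shows that this mean is at most $C\Omega_i$. Take $\bar P$ to be the product of the laws $\bar\mu$, sum over $i$, and apply (8) with $2\eta$. ■

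### C. A manifold that is hard for every scheme

The set $\Gamma$ depends on the scheme, which is chosen after the manifold. The volume bound lets us reverse this order: a random disc is hard for a given scheme with probability at least $e^{-n}$, and exponentially many random discs include a hard one for every scheme.

**Theorem III.7.** *There is an absolute constant $c_0>0$ with the following property. Let $16d\le n\le D$, $u\ge1$ and $Re^{-n}\le\delta\le\rho\le c_0R$. Then there is an $\mathcal M\in\mathfrak M$ such that every scheme that $(\delta,u)$-recovers $\mathcal M$ has*

$$m\gtrsim\frac R\delta\sqrt{n\min\{d+u,n\}}.$$

*It consists of at most $\lceil e^{7n}\rceil$ flat $d$-dimensional discs, whose radii and mutual distances are of order $R$.*

*Proof:* Rescale so that $R=3$, and work in $\mathbb R^n\subset\mathbb R^D$. Since $e^{-n}\le c_0$, we may assume that $n$ exceeds any fixed absolute constant. Put

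$$u_0=\min\{u,n/16\},\qquad\eta=\frac{96\delta}{\sqrt n},\qquad m_*=\Big\lfloor\frac{c_1\sqrt{d+u_0}}{\eta}\Big\rfloor,$$

where $0<c_1\le1$ satisfies $C_2c_1^2\le1/136$. For small $c_0$ we have $1\le m_*\le e^{2n}$. As $d+u_0\ge\min\{d+u,n\}/16$, it suffices to rule out $m\le m_*$. By adding constant bits we may take $m=m_*$.

*Step 1: a random patch.* By a volume argument, the unit ball of $\mathbb R^d$ contains a $1/16$-separated set $\mathcal V$ of $16^d$ points that includes $0$ and $e_1$. A *patch* is a pair $(x,W)\in\mathcal B(0,2)\times\mathbb R^{n\times d}$, with test points $x_v=x+\eta Wv$ for $v\in\mathcal V$.

Call a patch *regular* if the singular values of $W$ lie in $[\sqrt n/2,2\sqrt n]$. Its test points are then $3\delta$-separated and lie within $192\delta$ of $x$. Call it *hard* for a channel if it is regular and every estimator $\hat v$ satisfies

$$\max_{v\in\mathcal V}P_{x_v}(\hat v\ne v)>\tfrac32e^{-u_0}.\tag{16}$$

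Let $x$ be uniform in $\mathcal B(0,2)$, and let $W$ be an independent standard Gaussian matrix. We claim that, for each fixed channel, this patch is hard with probability at least $e^{-n}$. Condition on a point $x\in\Gamma$, noting that $\mathbb P(x\in\Gamma)\ge2^{-n}$.

If $u_0\le16d$, then $C_2m^2\eta^2\le d/8$. By (15) and Markov's inequality, with probability at least $1/2$ the average of $\mathrm{KL}(P_{x_v}\|\bar P)$ over $v$ is at most $d/4$. Lemma II.4(g) then gives an error probability of at least

$$1-\frac{d/4+\log2}{d\log16}>0.65>\frac{3}{2e},$$

so (16) holds.

If $u_0>16d$, then $C_2m^2\eta^2\le u_0/4$. Since affinities are at most $1$, (14) shows that

$$\operatorname{aff}(P_{x_0},P_{x_{e_1}})\ge\tfrac12e^{-u_0/4}$$

with probability at least $\frac12e^{-u_0/4}$. Suppose that this holds and that some $\hat v$ violates (16). Cauchy–Schwarz on $\{\hat v=0\}$ and on its complement bounds the affinity by $\sqrt6\,e^{-u_0/2}$. This is a contradiction because $u_0>16$.

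In both cases, Lemma II.4(b) shows that the patch is hard with probability at least

$$2^{-n}\big(\tfrac12e^{-n/64}-2e^{-n/32}\big)\ge e^{-n}.$$

*Step 2: all channels at once.* Put $M=\lceil e^{3n}\rceil$ and $N=\lceil e^{7n}\rceil$. Call a channel *discrete* if all $F_i$ take values in $M^{-1}\mathbb Z$. Such a channel is determined by the $mM$ sets

$$\{z:F_i(\langle a_i,z\rangle)\ge l/M\},\qquad1\le i\le m,\quad1\le l\le M.$$

Each is an open or closed half-space, the empty set, or $\mathbb R^n$. Whether a regular patch is hard depends only on which of its test points belong to which of these sets.

The sets of hard patches, indexed by the discrete channels, therefore form a semialgebraic family. By Lemma II.4(d), this family cuts out at most

$$K=(2N16^d+1)^{(n+1)mM}\le\exp(Cn^2e^{5n})$$

subsets from any $2N$ patches. Draw $N$ independent patches, and apply Lemma II.4(e) with $\varepsilon=e^{-n}$. Since $\varepsilon N\ge e^{6n}$, with probability at least $3/4$ the sample contains a hard patch for every discrete channel.

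The probability that two of the base points $x$ are within $e^{-15}$ of each other is at most $N^2e^{-15n}<1/4$. Fix a sample that contains a hard patch for every discrete channel and has no such pair.

*Step 3: the manifold.* Let $r=e^{-15}/4$. For each regular patch in the sample, take the disc of radius $r$ about $x$ in $x+\operatorname{range}W$. Let $\mathcal M\subset\mathcal B(0,3)$ be the union of these discs.

For small $c_0$, each disc contains its test points, and distinct discs are at distance at least $2r>\rho$. Thus (M1) holds, and (M2) holds because $\mathcal M\subset\mathbb R^n$.

Suppose that a scheme with $m_*$ measurements $(\delta,u)$-recovers $\mathcal M$. On each regular patch of the sample, choosing the test point closest to $\Delta(y)$ identifies $v$ with error probability at most $e^{-u_0}$. Round each $F_i$ down to a multiple of $1/M$. This gives a discrete channel, and it changes each $P_z$ in total variation by at most

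$$m_*/M\le e^{-n}\le\tfrac12e^{-u_0}.$$

No patch in the sample is hard for this channel, contradicting Step 2. ■

### D. Proof of Theorem III.1

*Upper bounds.* In (3), fix a realization of $G$ given by Lemma III.2. Theorem III.3 with $\sigma=0$ and $s=\delta/2000$ gives $m_{\rm det}\lesssim Rn/\delta$. This also bounds $m_{\rm noise}$ when $d+u>n$.

For $d+u\le n$, choose

$$\sigma=s=c\min\big\{\rho,\ \delta\sqrt{n/(d+u)}\big\}.$$

Each fraction in (7) is then at most $2cn/s$, while $m\ge\lambda n/s$. So (7) holds for small $c$, and $m\simeq Rn/s$ has the claimed order.

For $m_{\rm dith}$, choose $\sigma=s=c\min\{\rho,\delta n/d\}$. The decoder can now compute $y(z)=\operatorname{sign}(Az+\nu+\tau)$. Run Algorithm 1 with

$$T(z,z')=d_H(y,y(z'))-d_H(y,y(z)).$$

The variable $d_H(y,y(z))$ is a sum of independent Bernoulli variables with total mean $\|p(x)-p(z)\|_1$. By (4), this mean is at most $kr_j/(50s)$ for $z=z_j$, and at least $kr_j/(11s)$ for $z\in S_j$. Chernoff's bound gives

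$$\mathbb P(T(z_j,z)\le0)\le2e^{-c'kr_j/s}.$$

For small $c$ and $u\le d$, the union bound in the proof of Theorem III.3 applies again. Hence $m_{\rm dith}\lesssim Rn/s\simeq Rn/\rho+Rd/\delta$.

*Lower bounds.* We first use the counting argument of [6], [7]. For $\varepsilon\le c_0R$, an $\ell$-dimensional disc of radius $R/2$ about the origin contains a $3\varepsilon$-separated set $X$ with $|X|\ge(R/(6\varepsilon))^\ell$.

Suppose that a decoder with access to $\nu$ recovers each point of $X$ within $\varepsilon$ with probability at least $1/2$. Then for some value of $\nu$, at least half of these points have pairwise distinct sign patterns. Lemma II.4(d) gives $m\gtrsim R\ell/\varepsilon$.

Apply this with $(\ell,\varepsilon)=(d,\delta)$ and $\mathcal M$ equal to the disc. Apply it again with $(\ell,\varepsilon)=(n,\rho)$, taking for $\mathcal M\subset\mathbb R^n$ a union of $d$-dimensional discs of radius $\rho/2$ centered at the points of $X$. Both sets belong to $\mathfrak M$, so

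$$m_{\rm det}\ge m_{\rm noise}\ge m_{\rm dith}\gtrsim Rn/\rho+Rd/\delta.$$

This proves all three lower bounds if $16d>n$. Otherwise Theorem III.7 supplies the remaining term for $m_{\rm noise}$.

Finally, a noiseless scheme fails on each signal with probability $0$ or $1$. If it $(\delta,u)$-recovers $\mathcal M$, it therefore also $(\delta,n)$-recovers $\mathcal M$. Theorem III.7 with $u=n$ gives $m_{\rm det}\gtrsim Rn/\delta$. ■

**Remark III.8.** The lower bounds are worst-case statements over $\mathfrak M$, and particular manifolds, such as a single disc, can be easier. The restriction $\delta\ge Re^{-n}$ is used only in Theorem III.7, and we do not determine the optimal order below this accuracy. Theorem III.3 allows any prescribed Gaussian noise level, but our optimality claims concern the setting of Definition II.3, in which the noise level is part of the design.
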